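# Learning All the Correlations: Optimal Adaptive Sampling for Every Covariance Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to universal constants, how many adaptively chosen coordinates of Gaussian vectors must be observed to learn their covariance matrix, both in operator norm and in Wasserstein distance. For every covariance matrix and every accuracy, the answer is an explicit function of the eigenvalues. A single polynomial-time algorithm attains both bounds without prior knowledge. The saving over non-adaptive sampling can be as large as the dimension. The main tool selects $O(s)$ coordinates that predict all the others from only $O(s)$ full observations, whatever the dimension.

## 1 Introduction

Let $X^1,X^2,\ldots$ be independent $\mathcal N(0,\Sigma)$ vectors in $\mathbb R^K$, where $\Sigma\ne0$ is unknown and possibly singular. We use the sampling model of Liu and Bubeck (2014). The coordinates are called *arms*. At time $t$, an agent uses its past observations and private randomness to pick a nonempty set $A_t\subset[K]$, and then sees $X^t_{A_t}$. Each observed number counts as one *sample*. A strategy has *budget* $n$ if $\sum_t|A_t|\le n$.

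Liu and Bubeck look for the most correlated subset of arms, and save samples by discarding arms that do not belong to it. We ask for an estimate $\hat\Sigma$ of the whole matrix, so every arm is relevant. Write $\lambda_1\ge\lambda_2\ge\cdots$ for the eigenvalues of $\Sigma$, padded with zeros, and let $\tau_k=\sum_{j\ge k}\lambda_j$. For $\varepsilon\in(0,1)$ we study two goals.

**Operator norm:** The agent wants $\|\hat\Sigma-\Sigma\|$ to be of order $\varepsilon\|\Sigma\|$. Define
$$\mathrm H_{\rm op}=\frac{\big(\sum_j\sqrt{\lambda_j}\big)^2}{\varepsilon^2\lambda_1}+Kr_\varepsilon,\qquad r_\varepsilon=\sum_j\min\Big(1,\frac{\lambda_j}{\varepsilon^2\lambda_1}\Big).$$

**Wasserstein distance:** The agent wants $W_2(\hat\Sigma,\Sigma)$ to be of order $\varepsilon\sqrt{\operatorname{tr}\Sigma}$. Here $W_2^2$ is the minimum of $\mathbb E\|\hat X-X\|^2$ over couplings of $\mathcal N(0,\hat\Sigma)$ and $\mathcal N(0,\Sigma)$. Define
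$$\mathrm H_{\rm W}=\frac{\big(\sum_{j\le d_\varepsilon}\sqrt{j\lambda_j}\big)^2}{\varepsilon^2\operatorname{tr}\Sigma}+Kd_\varepsilon,\qquad d_\varepsilon=\min\{d:\tau_{d+1}\le\varepsilon^2\operatorname{tr}\Sigma\}.$$

Our main result is that $\mathrm H_{\rm op}$ and $\mathrm H_{\rm W}$ are the sample complexities of these two problems, up to universal constant factors in the budget and the accuracy. No logarithmic factor is lost, and nothing is assumed about the eigenvectors.

Section 2 constructs small sets of arms that predict the others. Section 3 uses them in an algorithm, SR-R, which is given only $K$ and $n$ and attains both bounds. Section 4 proves matching lower bounds for all adaptive strategies. These hold locally at every $\Sigma$, even if the agent is told that the covariance lies in
$$\mathcal B(\Sigma)=\{M\Sigma M^\top:\|M-I\|\le1/2\}.$$
Every matrix in this set has its $j$-th eigenvalue in $[\lambda_j/4,\,9\lambda_j/4]$.

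Section 5 shows that, for every spectrum, non-adaptive strategies need order $K\operatorname{tr}\Sigma/(\varepsilon^2\lambda_1)$ samples in operator norm. For example:

| Spectrum | Non-adaptive | Adaptive |
|---|---|---|
| rank $r$, equal nonzero eigenvalues | $Kr/\varepsilon^2$ | $r^2/\varepsilon^2+Kr$ |
| $\lambda_j=j^{-a}$, fixed $a>2$ | $K/\varepsilon^2$ | $1/\varepsilon^2+K\min(K,\varepsilon^{-2/a})$ |

**Remark:** A *linear strategy* may observe the projection of $X^t$ on any subspace chosen from the past, at a cost equal to its dimension. The whole Wasserstein lower bound holds for linear strategies. So does the operator-norm bound whenever the first term of $\mathrm H_{\rm op}$ is the larger one. In these cases, sampling arms is as good as taking arbitrary linear measurements.

Throughout, $c$ and $C$ are positive universal constants, and $a\lesssim b$ means $a\le Cb$. We write $\|\cdot\|_F$ for the Frobenius norm and $B^+$ for the pseudo-inverse.

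### Related Work

With full vectors, Koltchinskii and Lounici (2017) showed that the sample covariance needs order $\operatorname{tr}\Sigma/(\varepsilon^2\lambda_1)$ vectors. Lounici (2014) and Abdalla (2024) treat entries missing at random, and Azizyan et al. (2018) treat random projections. Our operator-norm problem is Problem 2.1 of Eldar et al. (2020), who study it for Toeplitz matrices. Without that structure, the best bound they report at rank $r$ is $O(Kr/\varepsilon^2)$; see also Gonen et al. (2016). The closest adaptive method is that of Pavez and Ortega (2018), who tune independent sampling probabilities to the estimated variances. We know of no earlier matching adaptive upper and lower bounds for general $\Sigma$.

Several ingredients are borrowed. Completing partial vectors from a subspace learned on full ones is familiar from adaptive matrix completion (Krishnamurthy and Singh, 2013). Our allocation follows Neyman (1934) and multilevel Monte Carlo (Giles, 2008). Our estimator is a version of the sequential regression of Anderson (1957).

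Section 2 combines the range finder of Halko et al. (2011) with the barrier method of Batson et al. (2012), in the two-set form that Boutsidis et al. (2014) used to select columns of a *known* matrix. Randomized barrier methods were used for regression by Chen and Price (2019) and by Dolbeault and Chkifa (2024). The additional step here is to show that such a method can be run on very few observations without overfitting. It uses the max-information principle of Dwork et al. (2015).

## 2 Selecting Predictive Arms

Let $\Sigma_{|S}$ be the conditional covariance of $X$ given $X_S$. It decreases as $S$ grows. Moreover, $\Sigma_{|S}\preceq\operatorname{Cov}(X-BX)$ whenever the nonzero columns of $B$ are indexed by $S$.

We want a set of $O(s)$ arms with $\|\Sigma_{|S}\|\lesssim\tau_s/s$. A union bound over the candidate sets would require order $s\log(K/s)$ full vectors. The procedure in Figure 1 needs only $O(s)$. It uses the matrices
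$$\mathcal L(P)=\frac{(P-\frac12I)^{-2}}{\operatorname{tr}(P-\frac12I)^{-1}-\operatorname{tr}P^{-1}}-(P-\tfrac12I)^{-1},$$
$$\mathcal U(Q)=\frac{(Q+4I)^{-2}}{\operatorname{tr}Q^{-1}-\operatorname{tr}(Q+4I)^{-1}}+(Q+4I)^{-1}.$$

> **Input:** an integer $s\ge1$. Let $q=100s$.
>
> (1) Observe $q$ full vectors. Let the columns of $U$ be an orthonormal basis of their span, and let $\Pi=I-UU^\top$.
>
> (2) Observe $50q$ more, forming the columns of $Y$, and let $R=\Pi Y$. Let $x_i^\top$ and $y_i^\top$ be the rows of $U$ and of $R/\|R\|$, with $0/0=0$.
>
> (3) Set $P=qI$, $Q=200qI$ and $\Omega=0\in\mathbb R^{K\times K}$. Repeat $4q$ times:
> - Compute $a_i=x_i^\top\mathcal L(P)x_i$ and $b_i=y_i^\top\mathcal U(Q)y_i$ for all arms.
> - Draw $i$ from $\{i:a_i>b_i\}$ with probability proportional to $a_i$.
> - Add $x_ix_i^\top/a_i-\frac12I$ to $P$, add $4I-y_iy_i^\top/a_i$ to $Q$, and add $1/(qa_i)$ to $\Omega_{ii}$.
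>
> **Output:** $S=\{i:\Omega_{ii}>0\}$ and $v=11\|R\|^2$.

**Figure 1:** The procedure SELECT$(s)$.

**Theorem 1.** *SELECT$(s)$ uses $5100s$ full vectors and returns at most $400s$ arms. With probability at least $1-e^{-10s}$,*
$$\|\Sigma_{|S}\|\le v/s,\qquad \operatorname{tr}\Sigma_{|S}\le v,\qquad v\lesssim\tau_s .$$

**Proof.** Let $T=\Pi\Sigma\Pi$.

**Step One:** We show that $T$ is small and that $\|R\|$ measures its size. Write the first batch as $B_1G_1+B_2G_2$, with $G_1,G_2$ standard Gaussian matrices. The columns of $B_1$ are the first $\min(2s,K)$ eigenvectors of $\Sigma$, scaled by $\sqrt{\lambda_j}$, and $B_2$ contains the remaining ones. Thus $\|B_2\|_F^2\le\tau_s$ and $\|B_2\|^2\le\tau_s/s$.

Lemma 5(a) with $x=5\sqrt s$ gives $\|G_1^+\|\le1/(2\sqrt s)$ and $\|B_2G_2\|\le16\sqrt{\tau_s}$. Since $\Pi$ annihilates the first batch, $\Pi B_1=-\Pi B_2G_2G_1^+$. Hence
$$\|T\|\le65\tau_s/s,\qquad\operatorname{tr}T\le129\tau_s .$$
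Given $U$, the columns of $R$ are independent $\mathcal N(0,T)$ vectors. A third use of Lemma 5(a) gives $v\lesssim\tau_s$. These three estimates fail with total probability at most $3e^{-12.5s}$.

Apply Lemma 5(b) to the component of $R$ along a top eigenvector of $T$, and to $\|R\|_F^2\le50q\|R\|^2$. Except with probability $2e^{-4.8q}$,
$$\|T\|\le\frac{\|R\|^2}{25q},\qquad\operatorname{tr}T\le2\|R\|^2.\tag{1}$$

**Step Two:** We analyze the loop. We have $\sum_ix_ix_i^\top=I$ and $\sum_iy_iy_i^\top\preceq I$. By Lemma 6 and induction, $P$ and $Q$ stay positive definite, with $\operatorname{tr}P^{-1}\le1$ and $\operatorname{tr}Q^{-1}\le1/4$. At each iteration, $\sum_ia_i\ge1$, $b_i\ge0$ and $\sum_ib_i\le1/2$. Therefore
$$\sum_{i:\,a_i>b_i}a_i\ \ge\ \sum_i\max(a_i,0)-\sum_ib_i\ \ge\ \frac12\sum_i\max(a_i,0).\tag{2}$$
In particular, the draw is well defined. At the end, positivity of $P$ and $Q$ gives
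$$U^\top\Omega U\succeq I,\qquad\|\Omega^{1/2}R\|^2\le216\|R\|^2.\tag{3}$$

**Step Three:** We transfer the last inequality from $R$ to $T$. Condition on $U$. Consider a reference process that ignores $Q$ and draws $i$ with probability proportional to $\max(a_i,0)$. It is well defined by Lemma 6, and the law $\mu$ of its sequence of indices does not depend on $Y$. By (2), for every $Y$, the actual process gives each sequence at most $2^{4q}$ times its probability under $\mu$.

A fixed sequence determines $\Omega$ without reference to $Y$. Lemma 5(b), applied along a top eigenvector of $\Omega^{1/2}T\Omega^{1/2}$, shows that the event
$$\|\Omega^{1/2}R\|^2<25q\,\|\Omega^{1/2}T\Omega^{1/2}\|$$
then has probability at most $e^{-4.8q}$. Summing over sequences against $2^{4q}\mu$, its probability under the actual process is at most $2^{4q}e^{-4.8q}\le e^{-2q}$. Outside this event, (3) gives
$$\|\Omega^{1/2}T\Omega^{1/2}\|\le9\|R\|^2/q.\tag{4}$$

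**Step Four:** Let $B=U(\Omega^{1/2}U)^+\Omega^{1/2}$. Its nonzero columns are indexed by $S$. By (3), $BU=U$ and $\|(\Omega^{1/2}U)^+\|\le1$. Hence
$$X-BX=\Pi X-B\Pi X.$$
The two terms lie in orthogonal subspaces. The first has covariance $T$. By (4), the covariance of the second has norm at most $9\|R\|^2/q$, and its rank is at most $q$. Together with (1), this gives
$$\operatorname{tr}\Sigma_{|S}\le11\|R\|^2=v,\qquad\|\Sigma_{|S}\|\le2\Big(\frac1{25}+9\Big)\frac{\|R\|^2}q\le\frac vs.$$
The failure probabilities sum to less than $e^{-10s}$. ∎

## 3 Fixed-Budget Setting: Successive Rejects with Regression

The algorithm SR-R is given in Figure 2. It first selects a nested family of sets. It then samples them from the largest to the smallest, and replaces each rejected group of arms by its regression on the arms that remain. Below, $C_0$ is a sufficiently large universal constant. The number of arithmetic operations is polynomial in $n$.

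> **Input:** a budget $n\ge2C_0K$. Let $L$ be the largest integer with $2^L\le\min(2K,\,n/(C_0K))$, and let $m=\lfloor n/(10^4K)\rfloor$.
>
> (1) Observe $100$ full vectors and set $v_0=\frac1{50}\sum_{t\le100}\|X^t\|^2$ and $S_0=\emptyset$. For $\ell=1,\ldots,L$, run SELECT$(2^\ell)$ to obtain $(S,v_\ell)$, and set $S_\ell=S_{\ell-1}\cup S$. Let $S_{L+1}=[K]$.
>
> (2) Let $\pi$ be the average of the two probability vectors on $[L]$ proportional to $\sqrt{2^\ell v_{\ell-1}}$ and to $2^\ell\sqrt{v_{\ell-1}}$. Set
> $$m_\ell=m+\Big\lfloor\frac{n\pi_\ell}{2400\cdot2^\ell}\Big\rfloor\quad(\ell\le L),\qquad m_{L+1}=m.$$
>
> (3) For $\ell=L+1,\ldots,1$, sample $S_\ell$ on $m_\ell$ fresh vectors. Let $Y_\ell$ and $Y'_\ell$ be the rows of this data matrix indexed by $S_{\ell-1}$ and by $S_\ell\setminus S_{\ell-1}$. Set
> $$\beta_\ell=Y_\ell'Y_\ell^+,\qquad \Gamma_\ell=m_\ell^{-1}(Y'_\ell-\beta_\ell Y_\ell)(Y'_\ell-\beta_\ell Y_\ell)^\top,$$
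> except that $\Gamma_{L+1}=0$.
>
> **Output:** the covariance $\hat\Sigma$ of the Gaussian vector defined by
> $$\hat X_{S_\ell\setminus S_{\ell-1}}=\beta_\ell\hat X_{S_{\ell-1}}+\eta_\ell\qquad(\ell=1,\ldots,L+1),$$
> where the $\eta_\ell\sim\mathcal N(0,\Gamma_\ell)$ are independent.

**Figure 2:** The SR-R algorithm.

Since $|S_\ell|\le800\cdot2^\ell$ for $\ell\le L$, part (3) uses at most $3201Km+n/3\le2n/3$ samples. Part (1) uses at most $10300K2^L\le n/3$. So the budget is respected.

**Theorem 2.** *For every $\Sigma\neq0$ and $\varepsilon\in(0,1)$, SR-R has the following guarantees.*

*(i) If $n\ge2C_0\mathrm H_{\rm op}$, then $\|\hat\Sigma-\Sigma\|\le C\varepsilon\lambda_1$ with probability at least $0.9$.*

*(ii) If $n\ge2C_0\mathrm H_{\rm W}$, then $W_2(\hat\Sigma,\Sigma)\le C\varepsilon\sqrt{\operatorname{tr}\Sigma}$ with probability at least $0.9$.*

*The same budgets give the same error bounds when the true covariance is any member of $\mathcal B(\Sigma)$.*

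**Proof.** Apply Theorem 1 for $\ell\ge1$, and Lemma 5(b) and Markov's inequality for $\ell=0$. With probability at least $0.98$,
$$\|\Sigma_{|S_\ell}\|\le v_\ell/2^\ell,\qquad\operatorname{tr}\Sigma_{|S_\ell}\le v_\ell\lesssim\tau_{2^\ell}\qquad(0\le\ell\le L).\tag{5}$$
Condition on an outcome of part (1) for which (5) holds.

**Step One:** We express the estimator in orthonormal coordinates. By Gram–Schmidt, there is a standard Gaussian vector $\xi=(\xi_1,\ldots,\xi_{L+1})$, with possibly empty blocks, such that $X_{S_\ell}$ and $\xi_{\le\ell}$ are linear functions of each other. Write $X=V\xi=\sum_\ell V_\ell\xi_\ell$. Since $V_\ell V_\ell^\top\preceq\Sigma_{|S_{\ell-1}}$,
$$\|V_\ell\|^2\le v_{\ell-1}/2^{\ell-1},\qquad\|V_\ell\|_F^2\le v_{\ell-1}.\tag{6}$$

Let $Z_\ell$ and $G_\ell$ contain the values of $\xi_{<\ell}$ and $\xi_\ell$ in batch $\ell$. These are independent standard Gaussian matrices. Define
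$$E_\ell=G_\ell Z_\ell^+,\qquad D_\ell=\big(m_\ell^{-1}G_\ell(I-Z_\ell^+Z_\ell)G_\ell^\top\big)^{1/2}\quad(\ell\le L),$$
with the same formula for $E_{L+1}$, and $D_{L+1}=0$. Take $\xi$ independent of the data. We claim that $\hat X$ can be realized as $V\hat\xi$, where
$$\hat\xi_\ell=E_\ell\hat\xi_{<\ell}+D_\ell\xi_\ell.\tag{7}$$

Indeed, write $X_{S_{\ell-1}}=N\xi_{<\ell}$ and $X_{S_\ell\setminus S_{\ell-1}}=N'\xi_{<\ell}+N''\xi_\ell$. The matrix $N$ is injective and $Z_\ell$ almost surely has full row rank, so $(NZ_\ell)^+=Z_\ell^+N^+$. It follows that $\beta_\ell N=N'+N''E_\ell$ and $\Gamma_\ell=N''D_\ell^2N''^\top$. The claim follows by induction, with $\eta_\ell=N''D_\ell\xi_\ell$.

Let $E$ be the strictly block lower triangular matrix with block rows $E_1,\ldots,E_L$, padded with zeros. Let $D=\operatorname{diag}(D_1,\ldots,D_L)$. By (7), $\hat X-X=F\xi$, where
$$F=\big[\,(F_1+F_2)(I-E)^{-1}D+F_3,\ \ -V_{L+1}\,\big],$$
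$$F_1=V_{\le L}E,\qquad F_2=V_{L+1}E_{L+1},\qquad F_3=V_{\le L}(D-I).$$
Since $\hat\Sigma=(V+F)(V+F)^\top$,
$$\|\hat\Sigma-\Sigma\|\le2\sqrt{\lambda_1}\|F\|+\|F\|^2,\qquad W_2(\hat\Sigma,\Sigma)\le\|F\|_F.\tag{8}$$

**Step Two:** We bound $F$. Note that $m_\ell\ge m\ge C_02^L/(2\cdot10^4)$. Given $Z_\ell$, the restrictions of $G_\ell$ to the row space of $Z_\ell$ and to its orthogonal complement are standard Gaussian matrices. Apply Lemma 5(a), with $x=4\cdot2^{\ell/2}$, to $Z_\ell$ and to these restrictions, and take a union bound. With probability at least $0.99$,
$$\|Z_\ell^+\|\le2/\sqrt{m_\ell}\quad(\ell\le L+1),$$
$$\|E_\ell\|+\|D_\ell-I\|\lesssim\sqrt{2^\ell/m_\ell}\quad(\ell\le L),$$
$$\|F_2\|\lesssim\big(\|V_{L+1}\|_F+2^{L/2}\|V_{L+1}\|\big)/\sqrt m\lesssim\sqrt{v_L/m}.$$
The implied constants do not depend on $C_0$. For large $C_0$ we therefore have $\|E\|\le\sum_{\ell\le L}\|E_\ell\|\le1/2$ and $\|D\|\le2$. Hence $\|(I-E)^{-1}D\|\le4$.

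Put
$$\rho=\sum_{\ell\le L}\frac{v_{\ell-1}}{m_\ell},\qquad\rho'=\sum_{\ell\le L}\frac{2^\ell v_{\ell-1}}{m_\ell}.$$
The column blocks of $F_3$ are $V_\ell(D_\ell-I)$, so (6) gives $\|F_3\|^2\lesssim\rho$ and $\|F_3\|_F^2\lesssim\rho'$. The rank of $F_2$ is at most $800\cdot2^L$, so $\|F_2\|_F^2\lesssim v_L$.

For $F_1$, condition only on the matrices $Z_\ell$, and suppose they satisfy the bounds above. Up to zero padding, $F_1=\sum_{\ell\le L}V_\ell G_\ell Z_\ell^+$, a sum of independent centered matrices. Thus
$$\mathbb E\|F_1\|_F^2=\sum_{\ell\le L}\|V_\ell\|_F^2\|Z_\ell^+\|_F^2\lesssim\rho'.$$
The ranks of $V_\ell$ and $Z_\ell^+$ are at most $800\cdot2^\ell$, so Lemma 7 gives $\mathbb E\|F_1\|^2\lesssim\rho$. By Markov's inequality, with overall probability at least $0.9$,
$$\|F\|^2\lesssim\rho+v_L/2^L,\qquad\|F\|_F^2\lesssim\rho'+v_L .$$

**Step Three:** We insert the allocation. Since $m_\ell\ge n\pi_\ell/(2400\cdot2^\ell)$, the choice of $\pi$ and (5) give
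$$\|F\|^2\lesssim\frac1n\Big(\sum_{\ell=0}^{L-1}\sqrt{2^\ell\tau_{2^\ell}}\Big)^2+\frac{\tau_{2^L}}{2^L},\qquad\|F\|_F^2\lesssim\frac1n\Big(\sum_{\ell=0}^{L-1}2^\ell\sqrt{\tau_{2^\ell}}\Big)^2+\tau_{2^L}.\tag{9}$$
For every $d\ge1$,
$$\sqrt{\tau_{2^\ell}}\le\sum_{k\ge\ell,\ 2^k\le d}\sqrt{2^k\lambda_{2^k}}+\sqrt{\tau_{d+1}}.$$
Take $d=K$ and then $d=d_\varepsilon$, and exchange the sums. This yields
$$\sum_{\ell<L}\sqrt{2^\ell\tau_{2^\ell}}\lesssim\sum_j\sqrt{\lambda_j},\qquad\sum_{\ell<L}2^\ell\sqrt{\tau_{2^\ell}}\lesssim\sum_{j\le d_\varepsilon}\sqrt{j\lambda_j}+2^L\varepsilon\sqrt{\operatorname{tr}\Sigma}.$$
The definition of $L$ gives $4^L\le n$. It also gives either $2^L>K$, in which case $\tau_{2^L}=0$, or $2^L>n/(2C_0K)$.

In case (i), the latter inequality implies $2^L>r_\varepsilon$. Then $\lambda_{2^L}<\varepsilon^2\lambda_1$, so $\tau_{2^L}\le\varepsilon^2\lambda_1r_\varepsilon$. Thus $\|F\|^2\lesssim\varepsilon^2\lambda_1$.

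In case (ii), it implies $2^L>d_\varepsilon$, so $\tau_{2^L}\le\varepsilon^2\operatorname{tr}\Sigma$. Thus $\|F\|_F^2\lesssim\varepsilon^2\operatorname{tr}\Sigma$.

Both claims now follow from (8). Replacing $\Sigma$ by a member of $\mathcal B(\Sigma)$ multiplies $\lambda_1$ and the bounds (9) by at most $9/4$, which proves the last assertion. ∎

## 4 Lower Bounds for Adaptive Strategies

Each complexity has two terms, with different causes. The first comes from the randomness of $X$ along its principal directions. The second is the cost of learning how each of the $K$ arms depends on those directions.

**Theorem 3.** *For every $\Sigma\ne0$ and $\varepsilon\in(0,1)$, the following hold.*

*(i) For every strategy with budget $n\le c\,\mathrm H_{\rm op}$, some $\Sigma'\in\mathcal B(\Sigma)$ satisfies*
$$\mathbb P_{\Sigma'}\big(\|\hat\Sigma-\Sigma'\|\ge c\varepsilon\lambda_1\big)\ge1/4.$$
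*If $Kr_\varepsilon\le\mathrm H_{\rm op}/2$, this also holds for linear strategies.*

*(ii) For every linear strategy with budget $n\le c\,\mathrm H_{\rm W}$, some $\Sigma'\in\mathcal B(\Sigma)$ satisfies*
$$\mathbb P_{\Sigma'}\big(W_2(\hat\Sigma,\Sigma')\ge c\varepsilon\sqrt{\operatorname{tr}\Sigma}\big)\ge1/4.$$

**Proof.** We use a standard reduction. Draw the true covariance $\Sigma'$ from a prior. Let $\mathcal G$ contain the agent's observations and randomness, together with any extra information we choose to reveal. Let $\Sigma''$ be a conditionally independent copy of $\Sigma'$ given $\mathcal G$.

Suppose that, with probability at least $1/2$, both copies lie in $\mathcal B(\Sigma)$ and are at distance at least $2\delta$. By the triangle inequality and symmetry, the agent errs by at least $\delta$ with probability at least $1/4$ on some member of $\mathcal B(\Sigma)$.

Our priors will be Gaussian in a parameter. Given the extra information, the observations will be linear in that parameter, with Gaussian noise or no noise. By sequential conditioning, the posterior is then Gaussian, with the same covariance as if the realized measurements had been fixed in advance.

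In Steps One to Three we allow linear strategies, so we may assume $\Sigma=\operatorname{diag}(\lambda_j)$. Write $d=d_\varepsilon$, and let $\mathrm H$ be the complexity under consideration.

**Step One: the first term of $\mathrm H_{\rm op}$ is at least $\mathrm H/2$.** Let $\zeta=\sum_{k\ge2}\sqrt{\lambda_k}$. Then either $\mathrm H\lesssim\varepsilon^{-2}$ or $\varepsilon^2\lambda_1\mathrm H\lesssim\zeta^2$.

In the first case, $n\le\varepsilon^{-2}$ for small $c$. Compare $\Sigma$ with $(1+\varepsilon/10)^2\Sigma$. Each measured dimension contributes at most $\varepsilon^2/100$ to the Kullback–Leibler divergence. By the chain rule and Pinsker's inequality, the two laws of the observations are within $0.1$ in total variation. The matrices differ by at least $\varepsilon\lambda_1/5$, which proves the claim.

In the second case, use Lemma 9 with $J=\{1\}$, the pairs $(k,1)$ with $k\ge2$ and $\lambda_k>0$, and $\nu_k=10^6\,\mathrm H\sqrt{\lambda_k}/\zeta$. Then $\Sigma'=M\Sigma M^\top$, where
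$$M=I+b'e_1^\top,\qquad b'=\Sigma^{1/2}\Theta'e_1/\sqrt{\lambda_1}.$$
We have $\mathbb E\|b'\|^2=\zeta^2/(10^6\lambda_1\mathrm H)\le10^{-6}$, so $\Sigma'\in\mathcal B(\Sigma)$ with probability at least $0.99$. Since $b'\perp e_1$, we have $(\Sigma'-\Sigma'')e_1=\lambda_1(b'-b'')$. In the notation of Lemma 9, this gives
$$\|\Sigma'-\Sigma''\|^2\ge\lambda_1\mathcal E.\tag{10}$$
By that lemma, with probability at least $0.96$,
$$\mathcal E\ge\frac{c\zeta^2}{10^6\,\mathrm H+n}\gtrsim\varepsilon^2\lambda_1.$$

**Step Two: the first term of $\mathrm H_{\rm W}$ is at least $\mathrm H/2$.** Let $\zeta=\sum_k\sqrt{k\lambda_k/2}$, summed over even $k\le d$. Then $\sum_{j\le d}\sqrt{j\lambda_j}\le\sqrt{\lambda_1}+4\zeta$. So either $\mathrm H\lesssim\varepsilon^{-2}$ or $\varepsilon^2\mathrm H\operatorname{tr}\Sigma\lesssim\zeta^2$. The first case is settled by the two matrices of Step One, whose Wasserstein distance is $\varepsilon\sqrt{\operatorname{tr}\Sigma}/10$.

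In the second case, use Lemma 9 with $J$ the set of odd indices and all pairs $(k,j)$ such that $j<k\le d$, $j$ is odd and $k$ is even. Take
$$\nu_k=10^6\big(d+\mathrm H\sqrt{k\lambda_k/2}\,/\zeta\big).$$
Since $d^2\le Kd\le\mathrm H$, we have $\sum_k\nu_k\lesssim\mathrm H$. Hence $\mathcal E\gtrsim\varepsilon^2\operatorname{tr}\Sigma$ with probability at least $0.96$.

The minimality of $d$ gives $\lambda_d>0$. Thus $\Sigma'=M\Sigma M^\top$, where $M-I$ has entries $\sqrt{\lambda_k/\lambda_j}\,\Theta'_{kj}$. Both $M-I$ and $\Theta'$ are supported on a $d\times d$ block and have independent entries of variance at most $1/(10^6d)$. By Lemma 5(d), both have norm at most $1/2$ with probability at least $0.99$. In that case $\Sigma'\in\mathcal B(\Sigma)$ and $\Sigma'\preceq\frac94\Sigma$. The same holds for $\Sigma''$.

Let $\Delta=\Sigma'-\Sigma''$. On the chosen pairs, $\Delta_{kj}=\sqrt{\lambda_k\lambda_j}\,(\Theta'-\Theta'')_{kj}$. Define $B_{kj}=B_{jk}=\Delta_{kj}/\lambda_j$ on these pairs, and let $B$ vanish elsewhere. Then $\operatorname{tr}(B\Delta)=2\mathcal E$. Since $\lambda_k\le\lambda_j$, we also have $\operatorname{tr}(B\Sigma B)\le2\mathcal E$. Lemma 8 gives $W_2(\Sigma',\Sigma'')\ge\sqrt{2\mathcal E}/3$, as required.

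**Step Three: $Kd>\mathrm H_{\rm W}/2$.** We may assume $n\le Kd/4$. Let $G$ be symmetric, with independent standard Gaussian entries on and above the diagonal. Put
$$M'=I+10^{-3}G/\sqrt K,\qquad\Sigma'=M'\Sigma M'.$$
Lemma 5(d), applied to the two triangular parts of $G$, gives $\|M'-I\|\le1/2$ with probability at least $0.99$. Generate $X^t=M'Y^t$ with $Y^t\sim\mathcal N(0,\Sigma)$, and reveal $Y^t$ after round $t$.

Each measurement reveals one linear functional of $G$. The posterior variances $\omega_{jk}\in[0,1]$ of its entries therefore satisfy $\sum_{j\le k}(1-\omega_{jk})\le n$. Let $\mu_j=\min(\lambda_j,\lambda_d)$. This sequence is nonincreasing, and its sum is at least $\max(d\lambda_d,\tau_d)$. Hence
$$\sum_{j\le k}\lambda_j\omega_{jk}\ \ge\ \sum_{j\le k}\mu_j-n\lambda_d\ \ge\ \frac K2\sum_j\mu_j-\frac{Kd\lambda_d}4\ \ge\ \frac{K\tau_d}4\ >\ \frac{K\varepsilon^2\operatorname{tr}\Sigma}4.$$
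Put $N=M'-M''$. By Lemma 5(c), $\|N\Sigma^{1/2}\|_F^2\gtrsim\varepsilon^2\operatorname{tr}\Sigma$ with probability at least $0.98$.

Suppose $M'$ and $M''$ are both within $1/2$ of $I$. Let $\bar M=(M'+M'')/2$ and $B=\bar M^{-1}N\bar M^{-1}$. Since $\Sigma'-\Sigma''=N\Sigma\bar M+\bar M\Sigma N$,
$$\operatorname{tr}\big(B(\Sigma'-\Sigma'')\big)=2\operatorname{tr}(N\bar M^{-1}N\Sigma)\ge\tfrac43\|N\Sigma^{1/2}\|_F^2 .$$
Also $BM'=(\bar M^{-1}+B/2)N$ and $\|B\|\le4$. So $\|BM'\Sigma^{1/2}\|_F\le4\|N\Sigma^{1/2}\|_F$, and likewise for $M''$. Lemma 8 gives $W_2(\Sigma',\Sigma'')\ge\|N\Sigma^{1/2}\|_F/6$. This completes (ii).

**Step Four: $Kr_\varepsilon>\mathrm H_{\rm op}/2$.** We return to the original coordinates and to strategies that sample arms. Here $K\ge2$, and we may assume $n\le Kr_\varepsilon/300$.

Let $u$ be a top unit eigenvector of $\Sigma$. Let $J$ index its $\lfloor K/2\rfloor\ge K/3$ smallest coordinates in absolute value, and obtain $w$ from $u$ by setting these coordinates to zero. Then $\|w\|\le1$, and $y=\Sigma w$ satisfies $\|y\|\ge\langle u,y\rangle\ge\lambda_1/2$.

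Let $G$ have independent standard Gaussian rows indexed by $J$, and zero rows elsewhere. Put $M=I+10^{-3}G/\sqrt K$ and $\Sigma'=M\Sigma M^\top$. Again $\Sigma'\in\mathcal B(\Sigma)$ with probability at least $0.99$. Since $G^\top w=0$,
$$\Sigma'w=y+10^{-3}Gy/\sqrt K.$$
Generate $X^t=MY^t$ and reveal $Y^t$ as before. For $i\in J$, the posterior variance of $(Gy)_i$ is the squared distance from $y$ to $\operatorname{span}\{Y^t:i\in A_t\}$.

Let $p=\lfloor6n/K\rfloor\le r_\varepsilon/50$. We claim that a matrix $Y$ with $p$ independent $\mathcal N(0,\Sigma)$ columns satisfies
$$\min_z\|y-Yz\|^2\ge\varepsilon^2\|y\|^2/800\tag{11}$$
with probability at least $0.99$. This is clear if $p=0$. Otherwise, let $\bar y=y/\|y\|$ and $P=I-\bar y\bar y^\top$. Truncate the eigenvalues of $P\Sigma P$ at $\varepsilon^2\lambda_1$. By interlacing, the resulting matrix has trace at least $\varepsilon^2\lambda_1(r_\varepsilon-1)$. Apply Lemma 5(a) to its square root, with $x=4$. Except with probability $e^{-8}$, for all $z$,
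$$\|PYz\|\ge\varepsilon\sqrt{\lambda_1}\big(\sqrt{r_\varepsilon-1}-\sqrt p-5\big)\|z\|\ge\varepsilon\sqrt{p\lambda_1}\,\|z\|.$$
By Markov's inequality, $\|Y^\top\bar y\|^2\le200p\lambda_1$ with probability at least $0.995$. Now
$$\|\bar y-Yz\|^2=(1-\bar y^\top Yz)^2+\|PYz\|^2.$$
If the first term is below $1/4$, then $\|z\|^2\ge1/(800p\lambda_1)$, and the second term is at least $\varepsilon^2/800$. This proves (11).

The set $A_t$ is chosen before $Y^t$ is drawn. So for each arm $i$, the successive vectors $Y^t$ with $i\in A_t$, continued by independent copies after the strategy stops, are i.i.d. Call $i\in J$ *bad* if the first $p$ of them violate (11). By Markov's inequality, at most $K/12$ arms are bad, with probability at least $0.94$. Moreover, at most $K/6$ arms are sampled more than $p$ times.

At least $K/12$ arms of $J$ remain. Hence the posterior covariance of $\Sigma'w$ has trace $\gtrsim\varepsilon^2\lambda_1^2$. By Lemma 5(c), $\|(\Sigma'-\Sigma'')w\|\gtrsim\varepsilon\lambda_1$ with probability at least $0.92$. This completes (i). ∎

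## 5 Non-Adaptive Sampling Setting

A strategy is *non-adaptive* if its sets $A_t$, possibly random, are independent of the data. By the result of Koltchinskii and Lounici quoted above, observing full vectors reaches error $\varepsilon\lambda_1$ with $O(K\operatorname{tr}\Sigma/(\varepsilon^2\lambda_1))$ samples. No non-adaptive strategy improves on this, even if it knows the spectrum up to constant factors.

**Theorem 4.** *Fix a nonzero spectrum $(\lambda_j)$ and $\varepsilon\in(0,1)$. For every non-adaptive strategy with budget $n\le cK\tau_1/(\varepsilon^2\lambda_1)$, there are a matrix $\Sigma$ with this spectrum and $\Sigma'\in\mathcal B(\Sigma)$ such that*
$$\mathbb P_{\Sigma'}\big(\|\hat\Sigma-\Sigma'\|\ge c\varepsilon\lambda_1\big)\ge1/4.$$

**Proof.** Number the arms in increasing order of their expected numbers of samples, and take $\Sigma=\operatorname{diag}(\lambda_j)$. Let $N=\tau_1/(\varepsilon^2\lambda_1)$. Each of the first $\lceil K/2\rceil$ arms receives at most $2n/K\le2cN$ samples in expectation.

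If $\lambda_1\ge\tau_1/4$, arm 1 receives at most $\varepsilon^{-2}$ samples in expectation. Multiply this arm alone by $1+\varepsilon/10$ and use the two-point argument from the proof of Theorem 3.

Otherwise $\sum_{k=2}^{\lceil K/2\rceil}\lambda_k\ge\tau_1/4$. Use Lemma 9 with $J=\{1\}$, the pairs $(k,1)$ for $2\le k\le\lceil K/2\rceil$, and $\nu_k=10^6N$. It gives $\mathcal E\gtrsim\tau_1/N=\varepsilon^2\lambda_1$ with probability at least $0.96$. As in Step One of that proof, $\mathbb E\|b'\|^2\le10^{-6}$, and (10) gives the result. ∎

## 6 Discussion

The cost of learning a covariance matrix by adaptive sampling depends only on its spectrum, although the agent can observe only fixed coordinates. One round of adaptation suffices, since all of part (3) of SR-R is scheduled once part (1) is complete.

Our results are stated at constant confidence. Repeating SR-R $O(\log(1/\delta))$ times, and returning the output with the smallest median distance to the others, gives confidence $1-\delta$. We have not determined the optimal dependence on $\delta$. We also do not know whether linear strategies can improve the term $Kr_\varepsilon$.

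Liu and Bubeck assume unit variances. Theorem 2 covers that case, but Theorem 3 treats the variances as unknown, and it cannot hold at every matrix when they are known. For a generic matrix of rank $r$ with $K\ge r(r+1)/2$, the range is revealed by $r$ full vectors, and the diagonal then determines $\Sigma$ exactly. Describing the complexity with known variances remains open.

## A Technical Lemmas

**Lemma 5 (Gaussian estimates).**

*(a) Let $G$ be a standard Gaussian matrix with $q$ columns, let $B$ be fixed, and let $x\ge0$. Each of the following holds with probability at least $1-e^{-x^2/2}$:*
$$\|BG\|\le\|B\|_F+\|B\|(\sqrt q+x),\qquad\min_{\|z\|=1}\|BGz\|\ge\|B\|_F-\|B\|(\sqrt q+1+x).$$

*(b) A convex combination of $\chi^2_q$ variables is below $q/2$ with probability at most $e^{-0.096q}$.*

*(c) A centered Gaussian vector $g$ satisfies $\|g\|^2\ge10^{-4}\,\mathbb E\|g\|^2$ with probability at least $0.98$.*

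*(d) A $d\times d$ matrix with independent centered Gaussian entries of variance at most $\sigma^2$ has expected norm at most $2\sigma\sqrt d$.*

**Proof.** (a) Let $g$ be a standard Gaussian vector. The comparison inequalities of Gordon (1985) place the expectations of both extremes in $\mathbb E\|Bg\|\pm\|B\|\sqrt q$. The Jensen and Poincaré inequalities give $\|B\|_F-\|B\|\le\mathbb E\|Bg\|\le\|B\|_F$. Both extremes are $\|B\|$-Lipschitz in $G$, so Gaussian concentration applies.

(b) By convexity, the Laplace transform is at most that of a single $\chi_q^2$ variable. Chernoff's bound gives $\exp(-\frac q2(\log2-\frac12))$.

(c) Let $v=\mathbb E\|g\|^2>0$. Diagonalizing gives $\mathbb Ee^{-\theta\|g\|^2}\le(1+2\theta v)^{-1/2}$. Apply Markov's inequality with $\theta=10^4/(2v)$.

(d) Add an independent Gaussian matrix that brings every variance to $\sigma^2$. By Jensen's inequality, this does not decrease the expected norm. Then use the expectation bound from the proof of (a). ∎

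**Lemma 6 (Barrier steps).** *Let $P,Q\succ0$ satisfy $\operatorname{tr}P^{-1}\le1$ and $\operatorname{tr}Q^{-1}\le1/4$. Then $\operatorname{tr}\mathcal L(P)\ge1$, $\mathcal U(Q)\succeq0$ and $\operatorname{tr}\mathcal U(Q)\le1/2$. Moreover, for $a>0$:*

- *If $a\le x^\top\mathcal L(P)x$, then $P-\frac12I+xx^\top/a$ satisfies the hypotheses on $P$.*
- *If $a\ge y^\top\mathcal U(Q)y$, then $Q+4I-yy^\top/a$ satisfies the hypotheses on $Q$.*

**Proof.** These are Lemmas 3.3 and 3.4 of Batson et al. (2012), together with the two trace estimates in the proof of their Lemma 3.5, for the shifts $\delta_L=1/2$ and $\delta_U=4$. ∎

**Lemma 7 (Sums with geometrically growing ranks).** *For $\ell\in[L]$, let $G_\ell$ be a standard Gaussian matrix, and let $B_\ell,N_\ell$ be fixed matrices of rank at most $800\cdot2^\ell$. Then*
$$\mathbb E\Big\|\sum_\ell B_\ell G_\ell N_\ell\Big\|^2\lesssim\sigma^2:=\sum_\ell2^\ell\|B_\ell\|^2\|N_\ell\|^2 .$$

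**Proof.** Put $M_\ell=B_\ell G_\ell N_\ell$. Let $P_j$ project orthogonally on the sum of the column spaces of $B_1,\ldots,B_j$, and $Q_j$ on the sum of the row spaces of $N_1,\ldots,N_j$. Set $P_0=Q_0=0$. These projections have rank $O(2^j)$, so rotation invariance and Lemma 5(a) give
$$\mathbb E\|P_jM_\ell Q_j\|^2\lesssim2^j\|B_\ell\|^2\|N_\ell\|^2.$$
Telescoping,
$$M_\ell=\sum_{j=1}^{\ell}\big[(P_j-P_{j-1})M_\ell Q_j+P_{j-1}M_\ell(Q_j-Q_{j-1})\big].$$
Fix $k=\ell-j$ and let $\ell$ vary. The terms of the first kind have mutually orthogonal column spaces, and those of the second kind have mutually orthogonal row spaces. Each of the two sums therefore has squared norm at most $\sum_{\ell>k}\|P_{\ell-k}M_\ell Q_{\ell-k}\|^2$, whose expectation is $\lesssim2^{-k}\sigma^2$. Sum over $k$ using Minkowski's inequality. ∎

**Lemma 8.** *For every symmetric matrix $B$,*
$$\operatorname{tr}\big(B(\Sigma'-\Sigma'')\big)\le W_2(\Sigma',\Sigma'')\Big(\sqrt{\operatorname{tr}(B\Sigma'B)}+\sqrt{\operatorname{tr}(B\Sigma''B)}\Big).$$

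**Proof.** Under any coupling, the left side equals $\mathbb E\langle X'-X'',B(X'+X'')\rangle$. Apply the Cauchy–Schwarz inequality. ∎

**Lemma 9 (A regression prior).** *Let $\Sigma=\operatorname{diag}(\lambda_j)$, $J\subset[K]$ and $\mathcal P\subset J^c\times J$. Let $p_k$ be the number of pairs in $\mathcal P$ with first index $k$. Let $\Theta'$ be supported on $\mathcal P$, with independent entries $\Theta'_{kj}\sim\mathcal N(0,1/\nu_k)$.*

*Run a linear strategy with budget $n$ on $X^t=\Sigma^{1/2}(I+\Theta')z^t$, where the $z^t$ are independent standard Gaussian vectors, and reveal $z^t_J$ after round $t$. Let $\Theta''$ be an independent draw from the posterior. Then there are numbers $n_k\ge0$ with $\sum_kn_k\le n$ such that, with probability at least $0.96$,*
$$\mathcal E:=\sum_{(k,j)\in\mathcal P}\lambda_k(\Theta'-\Theta'')_{kj}^2\ \ge\ c\sum_k\frac{p_k\lambda_k}{\nu_k+n_k}\ \ge\ c\,\frac{\big(\sum_k\sqrt{p_k\lambda_k}\big)^2}{n+\sum_k\nu_k}.$$
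*The sums are over $k$ with $p_k>0$. If the strategy samples coordinates, $n_k$ is at most the expected number of samples of coordinate $k$.*

**Proof.** Given $z_J^t$, observation $t$ is equivalent to $P_t(z^t_{J^c}+\Theta'z_J^t)$. Here $P_t$ is an orthogonal projection, chosen before $z^t$, whose rank is at most the cost of the round. Set $n_k=\mathbb E\sum_t(P_t)_{kk}$, so that $\sum_kn_k\le n$. For a coordinate strategy, $P_t$ projects on a subset of the coordinates in $A_t$, which gives the last assertion.

The posterior precision matrix has diagonal entries
$$h_{kj}=\nu_k+\sum_t(P_t)_{kk}(z_j^t)^2,\qquad\mathbb Eh_{kj}=\nu_k+n_k.$$
The posterior variance of $\Theta'_{kj}$ is at least $1/h_{kj}$. Let $v=\sum_{\mathcal P}\lambda_k/h_{kj}$ and $\bar v=\sum_{\mathcal P}\lambda_k/(\nu_k+n_k)$. By the Cauchy–Schwarz inequality,
$$\bar v^2\le v\sum_{(k,j)\in\mathcal P}\frac{\lambda_kh_{kj}}{(\nu_k+n_k)^2}.$$
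The last sum has expectation $\bar v$. By Markov's inequality, $v\ge\bar v/50$ with probability at least $0.98$.

Given the observations, $\mathcal E$ is the squared norm of a centered Gaussian vector and has mean at least $2v$. Lemma 5(c) gives the first inequality of the statement, and Cauchy–Schwarz gives the second. ∎
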